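# A Short Proof That Voting Trees Need Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia, Zohar, Peleg and Rosenschein proved that binary voting trees of unrestricted size have generalized dimension exponential in the number $m$ of alternatives, so that PAC-learning them takes exponentially many examples. We give a shorter proof, in which one alternative plays the winners of a list of groups in turn. For $m\ge 3$ it yields dimension at least $2^{m-1}/m$, compared with the original $2^{(m-2)/2}$. A substitution in the same tree shows that the dimension is $2^{m^2/2-O(m\log m)}$.

## Introduction

Many voting procedures choose a winner through a fixed schedule of pairwise contests. This paper concerns how many outcomes of such a procedure one must observe in order to predict its behavior.

### Tournaments and Voting Trees

Let $A$ be a set of $m$ alternatives. A *tournament* $\succ$ specifies, for every two distinct alternatives, which one beats the other. A *voting rule* maps each tournament to an alternative.

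A *voting tree* is a rooted tree in which every internal node has two children and every leaf is labeled by an alternative. Labels may be repeated or left unused. Given a tournament, each internal node receives the winner of the match between its children's labels, where an alternative that meets itself simply advances. The tree elects the label of its root. We identify a tree with the rule it computes, and write $\mathcal F_m$ for the class of these rules.

### Learning a Tree from Examples

Suppose a designer has a voting tree in mind and reveals its winners on randomly drawn tournaments. The main theorem of Procaccia et al. (2007, Theorem 3) states that the generalized dimension of $\mathcal F_m$ is exponential in $m$. In the worst case, therefore, exponentially many examples are needed to approximate the designer's rule.

Their proof encodes a bit vector using two alternatives per bit, and has four layers. The first tests one bit, the second tests a whole vector, the third converts every failed test to a common outcome, and the fourth takes a union of tests. The analysis follows many copies of a distinguished alternative $b$ up the tree.

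We choose the tournaments so that these gadgets are unnecessary. The alternatives other than $b$ are linearly ordered, so a subtree without $b$ just elects its best leaf. The alternative $b$ labels a single leaf, and the only question is whether it ever loses. The complete argument is the proof of Theorem 1.

Two supplements follow it. Theorem 2 finds the leading term of the exponent, and Theorem 3 reproves the companion upper bound of Procaccia et al. for trees with few leaves.

### Related Work

The closest work is that of Procaccia et al. (2007), whose learnability results also appear in a journal version (2009). We know of no other published proof of their lower bound. We retain their idea of storing an example in the matches of one distinguished alternative.

Our ingredients have precedents. The tournaments in Theorem 1 are special cases of the *perfect manipulator tournaments* of Iglesias, Ince and Loh (2012). Those authors also play one alternative against the winners of equal-sized groups (their Lemma 2.3), with the different aim of electing an alternative of large out-degree. The fact that distinct sets of equal size cannot contain one another is the standard tool for bounding the VC dimension of monotone Boolean functions from below. Compare the lower bounds for simple games of Procaccia and Rosenschein (2006).

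Horan (2012), building on Srivastava and Trick (1996), characterizes the rules implementable by agenda voting through a condition on pairs of tournaments. This suggests another route to dimension bounds, possibly sharper than ours, but one that passes through a general structure theorem. Our proofs rely on no outside results.

## Preliminaries

We use the following notion of dimension (Natarajan 1991), in the form adopted by Procaccia et al. Throughout, $\log$ has base 2.

**Definition 1.** A class $\mathcal F$ of voting rules *shatters* a set $S$ of tournaments if there are $f,g\in\mathcal F$ such that:

1. $f$ and $g$ disagree on every member of $S$;
2. for every $S_1\subseteq S$, some $h\in\mathcal F$ agrees with $f$ on $S_1$ and with $g$ on $S\setminus S_1$.

The *generalized dimension* $D_G(\mathcal F)$ is the largest size of a shattered set.

Different sets $S_1$ require different rules $h$, so $2^{D_G(\mathcal F)}\le|\mathcal F|$.

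We recall the standard link to PAC learning. Draw tournaments uniformly from a shattered set of size $d$, and let the target be the rule $h$ for a uniformly random $S_1$. After at most $d/2$ examples, at least half of the set is unseen. On each unseen tournament, the target follows $f$ or $g$ according to an independent fair coin. Any learner then has error at least $1/4$ with probability at least $1/2$. An exponential dimension thus forces exponential sample complexity.

We need two pieces of notation.

- For a nonempty set $U$ of alternatives, $t_U$ is any fixed tree with one leaf for each member of $U$.
- For trees $t_1,\dots,t_r$, the *chain* $[t_1,\dots,t_r]$ is the tree in which the winner of $t_1$ plays the winner of $t_2$, the survivor plays the winner of $t_3$, and so on. An alternative stands for its one-leaf tree.

## Dimension of Large Voting Trees

We now prove the main theorem.

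**Theorem 1.** *For every $m\ge3$,*
$$D_G(\mathcal F_m)\ \ge\ \binom{m-1}{\lfloor (m-1)/2\rfloor}\ \ge\ \frac{2^{m-1}}{m}.$$

*Proof.* Fix $b\in A$, and let $X=A\setminus\{b\}$ and $k=\lfloor |X|/2\rfloor$. For each $k$-element set $V\subset X$, choose a tournament $\succ_V$ in which

- $X$ is linearly ordered, with the members of $V$ at the bottom;
- $b$ loses to the members of $V$ and beats everyone else.

Let $S$ be the set of these $\binom{m-1}{k}$ distinct tournaments. Under $\succ_V$, the tree $t_U$ of a nonempty set $U\subseteq X$ elects the best member of $U$. Hence

$$\text{the winner of } t_U \text{ beats } b \iff U\subseteq V. \tag{1}$$

Take $f=b$ and $g=t_X$, which never agree. Given $S_1\subseteq S$, let $U_1,\dots,U_r$ be the $k$-element sets whose tournaments lie in $S\setminus S_1$, and put
$$h=[\,b,\ t_{U_1},\ \dots,\ t_{U_r},\ t_X\,].$$

If $\succ_V$ is in $S_1$, then none of $U_1,\dots,U_r,X$ is contained in $V$, since each differs from $V$ and is at least as large. By (1), $b$ wins every match, and $h$ agrees with $f$.

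Otherwise $V=U_i$ for some $i$. By (1), $b$ is eliminated by the winner of $t_{U_i}$, if not earlier. The last match then goes to the winner of $t_X$, which beats or equals the winner of every $t_U$. So $h$ agrees with $g$.

Thus $S$ is shattered. Its size is the largest of $m$ binomial coefficients that sum to $2^{m-1}$. ∎

```
               o
              / \
             o   t_X
            / \
          ...  t_{U_r}
          /
         o
        / \
       b   t_{U_1}
```
*Figure 1: The tree $h$.*

**Remark 1.** Both consequences noted by Procaccia et al. carry over. The number of rules in $\mathcal F_m$ is doubly exponential, being at least $2^{D_G(\mathcal F_m)}$. The theorem also holds for balanced trees, since a shallow leaf can be replaced by a balanced subtree whose leaves all carry its label.

**Remark 2.** Three voters suffice to produce our examples. Let them rank the three blocks as $(b,\,X\setminus V,\,V)$, $(X\setminus V,\,V,\,b)$ and $(V,\,b,\,X\setminus V)$, all following $\succ_V$ inside each block. Their majority relation is $\succ_V$.

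The same tree gives more when its leaves represent pairs of alternatives.

**Theorem 2.** *Let $m\ge 8$ and $N=\binom{m-\lceil\log m\rceil-2}{2}$. Then*
$$\frac{2^N}{N+1}\ \le\ D_G(\mathcal F_m)\ \le\ 2^{\binom m2}.$$
*In particular, $D_G(\mathcal F_m)=2^{m^2/2-O(m\log m)}$.*

*Proof.* The upper bound is the number of tournaments. For the lower bound, partition $A$ into $\{b,p\}$, a set $H$ of size $\lceil\log m\rceil$, and the remainder $Y$. Fix all matches except those inside $Y$ so that:

- $H\cup\{p\}$ is linearly ordered, with $p$ last;
- $b$ loses only to $p$, and $p$ beats every member of $Y$;
- distinct members of $Y$ beat distinct subsets of $H$, which is possible because $2^{|H|}\ge|Y|$.

Let $X$ now denote the set of the $N$ unordered pairs in $Y$. By the last condition, each $e\in X$ can be written as $\{x,y\}$ with $x\succ c\succ y$ for some $c\in H$. Fix such a choice and let $s_e=[x,y,c,p]$. This tree elects $p$ if $x\succ y$, and elects $c$ if $y\succ x$.

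For each $V\subset X$ of size $k=\lfloor N/2\rfloor$, define $\succ_V$ by orienting the pairs in $Y$ so that $s_e$ elects $p$ exactly when $e\in V$. These tournaments are distinct. For nonempty $U\subseteq X$, form $t_U$ as before and replace each leaf $e$ by $s_e$.

Under $\succ_V$, the tree $t_U$ elects the best of the winners of the trees $s_e$, $e\in U$, in the linear order on $H\cup\{p\}$. That winner is $p$ exactly when $U\subseteq V$, so (1) holds again. Moreover, the winner of $t_X$ is never $b$, and it beats or equals the winner of every $t_U$. These are the only facts used after (1) in the proof of Theorem 1. The same $f$, $g$ and $h$ therefore shatter these $\binom Nk\ge 2^N/(N+1)$ tournaments. ∎

## Dimension of Small Voting Trees

Let $\mathcal F_m^n$ be the class of rules computed by trees with at most $n$ leaves. The upper bound of Procaccia et al. (2007, Theorem 4) follows directly from the usual prefix encoding of a tree.

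**Theorem 3.** *For all $m,n\ge1$, $D_G(\mathcal F_m^n)\le n(\log m+\log n)$.*

*Proof.* Replacing a leaf $x$ by $[x,x]$ preserves the rule, so it suffices to count trees with exactly $n$ leaves. Write such a tree in prefix notation, using $*$ for each of its $n-1$ internal nodes. The resulting word determines the tree and has the form
$$*^{j_1}x_1\,*^{j_2}x_2\cdots *^{j_n}x_n,\qquad x_i\in A,\quad 0\le j_i\le n-1.$$
Hence $2^{D_G(\mathcal F_m^n)}\le|\mathcal F_m^n|\le(mn)^n$. ∎

The count also gives the sample bound. The probability that some rule in $\mathcal F_m^n$ with error above $\epsilon$ fits $s$ independent examples is at most $(mn)^ne^{-\epsilon s}$. This is at most $\delta$ once $s\ge\epsilon^{-1}\bigl(n\ln(mn)+\ln(1/\delta)\bigr)$.

**Remark 3.** The shattering argument of Theorem 1 works for every $1\le k\le m-2$, and its tree $h$ has $m+rk$ leaves. If we keep only $d$ members of $S$, then $r\le d$. So for $n\ge m$,
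$$D_G(\mathcal F_m^n)\ \ge\ \min\left\{\binom{m-1}{k},\ \left\lfloor\frac{n-m}{k}\right\rfloor\right\}.$$
If $2m\le n\le m^c$ for a fixed integer $c$, then $k=c+1$ gives dimension $\Omega(n)$ as $m\to\infty$. In this range, Theorem 3 is tight up to a factor of $O(\log m)$.

## Conclusions

The exponential sample complexity of unrestricted voting trees follows from one observation. When a set $V$ lies at the bottom of a linear order, the best member of a group of the same size belongs to $V$ only if the group is $V$ itself. An alternative that loses exactly to $V$ can therefore test whether $V$ appears on any given list, by playing the winners of the listed groups in turn. With a substitution at the leaves, the same tree shows that the logarithm of the dimension is asymptotic to $m^2/2$, the most that the number of tournaments allows.
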